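# A Global Newton-Like Method with Polynomial Smoothed Complexity for the Toeplitz Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method, needing no initial guess, for constructing a real symmetric Toeplitz matrix with $n$ prescribed eigenvalues. Let the eigenvalues be drawn uniformly from any box in $[-1,1]^n$ whose sides have length at least $\sigma$. With probability at least $1-\theta$, the method reaches the region of quadratic convergence of a Newton-like iteration, using a number of real arithmetic operations polynomial in $n$, $1/\sigma$ and $1/\theta$. A further $O(n^3\log\log(1/\varepsilon))$ operations give a matrix within $\varepsilon$ of an exact solution. The method detects its own failures.

*AMS subject classification:* 65F18, 65Y20, 15B05.

*Key words:* Inverse eigenvalue problem, Toeplitz matrix, Newton-like method, smoothed analysis.

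## 1 Introduction

Let $n\ge2$. For $1\le j\le n$, let $A_j$ be the symmetric Toeplitz matrix with first column $\mathbf e_j$, scaled to have Frobenius norm one. Then
$$A(\mathbf c)\equiv\sum_{j=1}^n c_jA_j,\qquad \mathbf c\in\mathbb R^n,\tag{1.1}$$
runs through all real symmetric Toeplitz matrices. The Toeplitz inverse eigenvalue problem asks for a vector $\mathbf c^*$ such that $A(\mathbf c^*)$ has given real eigenvalues $\lambda_1^*,\dots,\lambda_n^*$. After scaling, we may assume that $\boldsymbol\lambda^*\in[-1,1]^n$.

Delsarte and Genin [8] solved the problem for $n\le4$. Landau [14] proved that a solution exists for every $n$, by a nonconstructive degree argument. In practice one uses Newton-like methods, see Friedland, Nocedal and Overton [11], Laurie [15] and Trench [19]. Chan, Chung and Xu [6] showed that the linear systems in such a method can be solved inexactly without losing superlinear convergence. Their theorem assumes distinct eigenvalues, a nonsingular Jacobian at $\mathbf c^*$, and an initial guess close to $\mathbf c^*$. In their Toeplitz experiments, this guess comes from truncating a known solution.

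Several approaches avoid the need for a good initial guess. They include isospectral flows [7, 9], globalized descent and Newton methods [16, 17], and convex relaxations [5]. We know of no polynomial complexity bound for them in the literature. The smoothed analysis of homotopy methods in [3] concerns complex zeros of randomly perturbed dense systems, and does not give real solutions.

In this paper, we show that all three assumptions of [6] can be met in polynomial time for most spectra, even within an arbitrarily placed box. Our main result, Theorem 4.6, is as follows.

> *Let $0<\sigma,\theta\le1$, and let $\boldsymbol\lambda^*$ be uniformly distributed in a box in $[-1,1]^n$ with all sides at least $\sigma$. With probability at least $1-\theta$, Algorithm 3 converges quadratically to a real solution $\mathbf c^*$. It computes $\mathbf c^*$ to accuracy $\varepsilon$ in*
> $$\operatorname{poly}(n,1/\sigma,1/\theta)+O\big(n^3\log\log(1/\varepsilon)\big)$$
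> *operations.*

This is a smoothed bound in the sense of Spielman and Teng [18]. The algorithm does not know the position of the box. It solves the problem for the given $\boldsymbol\lambda^*$, and $\varepsilon$ may be arbitrarily small compared with $\sigma$. An operation is a real arithmetic operation, a comparison, a square root, or the choice of a random integer.

The proof has two parts. First, we construct an isospectral iteration that preserves a triangular bilinear form and increases a potential which is bounded above. This yields approximate solutions. The potential is modelled on those of Kempf and Ness [13] and of operator scaling [4, 10]. Our group is not closed under transposition, however, so the convexity used in those papers is not available.

The second part shows how to reach an approximate solution whose Jacobian is well conditioned. We let the prescribed spectrum approach $\boldsymbol\lambda^*$ along a random walk. Whenever the Jacobian is nearly singular, the next step of the walk is likely to force a large increase of the potential. A martingale argument shows that this can happen only rarely.

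In §2, we fix the notation and recall a local method. The global method is described in §3 and analysed in §4. Its limitations are discussed in §5.

## 2 The Newton-Like Method

We write $\|\cdot\|$ for the 2-norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The matrices $A_j$ are orthonormal, so $\|A(\mathbf c)\|_F=\|\mathbf c\|$. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto the symmetric Toeplitz matrices. It replaces each diagonal by its average.

For an orthogonal matrix $Q=[\mathbf q_1,\dots,\mathbf q_n]$ and $\boldsymbol\mu\in\mathbb R^n$, define
$$X(Q,\boldsymbol\mu)=Q\operatorname{diag}(\boldsymbol\mu)Q^T,\qquad R(Q,\boldsymbol\mu)=X(Q,\boldsymbol\mu)-\Pi X(Q,\boldsymbol\mu),$$
and put $\rho(Q,\boldsymbol\mu)=\|R(Q,\boldsymbol\mu)\|_F$. Solving the problem means finding $Q$ with $\rho(Q,\boldsymbol\lambda^*)=0$.

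The approximate Jacobian matrix is given by $[J(Q)]_{ij}=\mathbf q_i^TA_j\mathbf q_i$. We denote its smallest singular value by $s(Q)$. If the columns of $Q$ are eigenvectors of $A(\mathbf c)$ for distinct eigenvalues, then $J(Q)$ is the Jacobian of the eigenvalues with respect to $\mathbf c$. From the definitions,
$$[J(Q)\mathbf c]_i=[Q^TA(\mathbf c)Q]_{ii},\qquad \Pi X(Q,\boldsymbol\mu)=A\big(J(Q)^T\boldsymbol\mu\big).\tag{2.1}$$
For orthogonal $Q$ and $Q'$, we have
$$\|X(Q,\boldsymbol\mu)-X(Q',\boldsymbol\mu)\|_F\le2\|\boldsymbol\mu\|_\infty\|Q-Q'\|_F,\qquad |s(Q)-s(Q')|\le2\|Q-Q'\|_F.\tag{2.2}$$
The second inequality holds because $\|Q^TA(\mathbf c)Q-Q'^TA(\mathbf c)Q'\|_F\le2\|Q-Q'\|\,\|\mathbf c\|$.

The following is the Cayley transform method of [11], with the Jacobian equation solved inexactly in the manner of [1, 6]. Its parameters are $\eta>0$ and $1<\beta\le2$.

**Algorithm 1: The Inexact Cayley Transform Method**

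*Given an orthogonal matrix $Q^0$, for $k=0,1,\dots$, do:*

1. *Put $\mathbf c^k=J(Q^k)^T\boldsymbol\lambda^*$ and $\omega_k=\rho(Q^k,\boldsymbol\lambda^*)/\eta$.*
2. *Find $\mathbf d^k$ such that*
$$J(Q^k)\mathbf d^k=\boldsymbol\lambda^*+\mathbf r^k,\qquad \|\mathbf r^k\|\le\tfrac14\eta\,\omega_k^\beta.\tag{2.3}$$
3. *Form the skew-symmetric matrix $Y$ with entries*
$$Y_{ij}=\frac{(\mathbf q_i^k)^TA(\mathbf d^k)\mathbf q_j^k}{\lambda_j^*-\lambda_i^*},\qquad i\ne j.$$
4. *Put $Q^{k+1}=Q^k(I-\frac12Y)^{-1}(I+\frac12Y)$.*

If (2.3) is solved directly, one iteration costs $O(n^3)$ operations and we may take $\beta=2$.

## 3 The Global Newton-Like Method

We first describe an iteration that reduces $\rho$ below any given tolerance. Let $D$ and $S$ be the $n\times(n-1)$ matrices whose $a$th columns are $\mathbf e_a-\mathbf e_{a+1}$ and $\mathbf e_a+\mathbf e_{a+1}$ respectively. For a symmetric matrix $R$ with $\Pi R=0$, define
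$$B(R)=DGS^T,\qquad G_{ab}=\frac12\sum_{j=0}^{\min(a,b)-1}R_{a-j,\,b-j},\quad 1\le a,b\le n-1.\tag{3.1}$$
We call $\boldsymbol\mu$ *admissible* if $-2\le\mu_1\le\dots\le\mu_n\le2$, and we put $\alpha=1/(20n^2)$.

**Algorithm 2: The Relaxation Method**

*Given an orthogonal matrix $Q$ and an admissible $\boldsymbol\mu$, while $\rho(Q,\boldsymbol\mu)>\eta$, do:*

1. *Put $B=B(R(Q,\boldsymbol\mu))$ and $C=(I-\frac\alpha2B)^{-1}(I+\frac\alpha2B)$.*
2. *Compute the QR factorization $CQ=Q^+U$, where $U$ has positive diagonal.*
3. *Replace $Q$ by $Q^+$.*

We denote the output by $\operatorname{Relax}(Q,\boldsymbol\mu)$. Each step costs $O(n^3)$ operations.

Nothing in Algorithm 2 prevents the output from having a nearly singular Jacobian. We therefore apply it along a random sequence of spectra ending at $\boldsymbol\lambda^*$. Given $0<\sigma,\theta\le1$, set
$$W=4n\lceil\log_2 2n\rceil,\qquad \gamma=\frac{\theta\sigma}{4n^2},\qquad \kappa=\frac{\theta^2\gamma^2}{2^{22}n^2W},\qquad \delta=64\kappa^2,\tag{3.2}$$
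$$\eta=\frac{\kappa^2\gamma}{100},\qquad N=\Big\lceil\frac{11nW}{\theta\kappa^3}\Big\rceil,\qquad L=\Big\lceil\frac{320n^2W}{\theta\eta^2}\Big\rceil.\tag{3.3}$$
We will use the following immediate consequences:
$$\gamma\le1,\qquad \kappa\sqrt n\le\tfrac1{16},\qquad \eta\le4\kappa^2,\qquad \delta\le\tfrac14\gamma,\qquad N\le L.\tag{3.4}$$

**Algorithm 3: The Global Newton-Like Method**

1. *Sort $\boldsymbol\lambda^*$ in increasing order. Report failure if $\lambda^*_{i+1}-\lambda^*_i<\gamma$ for some $i$.*
2. *Choose $m\in\{0,\dots,N-1\}$ and $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N\in\{-1,1\}^n$ independently and uniformly. Put*
$$\boldsymbol\mu^k=\boldsymbol\lambda^*-\delta\sum_{j=k+1}^m\boldsymbol\xi^j,\qquad 0\le k\le m.\tag{3.5}$$
*Report failure if $\|\boldsymbol\mu^k-\boldsymbol\lambda^*\|_\infty>\gamma/4$ for some $k$.*
3. *Compute $P^0=\operatorname{Relax}(I,\boldsymbol\mu^0)$ and $P^k=\operatorname{Relax}(P^{k-1},\boldsymbol\mu^k)$ for $1\le k\le m$. Report failure as soon as the total number of relaxation steps exceeds $L$.*
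4. *Report failure if $s(P^m)\le\kappa$.*
5. *Run Algorithm 1 with $Q^0=P^m$.*

Step 4 can be carried out by attempting a Cholesky factorization of $J(P^m)^TJ(P^m)-\kappa^2I$. Thus no eigenvalue problem is solved anywhere in the algorithm.

## 4 Convergence Analysis

Throughout this section, the parameters are those of (3.2) and (3.3). We begin with Step 5. The following Kantorovich-type lemma does not assume that a solution exists.

**Lemma 4.1.** *Let $\boldsymbol\lambda^*\in[-1,1]^n$ satisfy $\lambda^*_{i+1}-\lambda^*_i\ge\gamma$ for all $i$. Suppose that $\rho(Q^0,\boldsymbol\lambda^*)\le\eta$ and $s(Q^0)\ge\kappa$. Then Algorithm 1 is well defined, and $\mathbf c^k$ converges to a real solution $\mathbf c^*$ with*
$$\|\mathbf c^k-\mathbf c^*\|\le2^{-\beta^{k-1}},\qquad k\ge1.\tag{4.1}$$
*The Jacobian at $\mathbf c^*$ has an inverse of norm at most $2/\kappa$.*

**Proof.** Put $\Lambda=\operatorname{diag}(\boldsymbol\lambda^*)$. Suppose that $\omega_k\le1$ and $s(Q^k)\ge\kappa/2$, and write $Q=Q^k$ and $\rho=\eta\omega_k$. By (2.1), we have $\|Q^TA(\mathbf c^k)Q-\Lambda\|_F=\rho$, and hence $\|J(Q)\mathbf c^k-\boldsymbol\lambda^*\|\le\rho$. Since $\|\mathbf r^k\|\le\rho$, it follows that $\|\mathbf d^k-\mathbf c^k\|\le4\rho/\kappa$. Therefore $Z\equiv Q^TA(\mathbf d^k)Q-\Lambda$ satisfies
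$$\|Z\|_F\le\frac{5\rho}\kappa,\qquad\text{and so}\qquad \|Y\|_F\le\frac{5\rho}{\kappa\gamma}=\frac{\kappa\omega_k}{20}.\tag{4.2}$$
The diagonal of $Z$ is $\mathbf r^k$, and its off-diagonal part is $Z_0=Y\Lambda-\Lambda Y$.

Let $K=(I-\frac12Y)^{-1}$ and $V=K(I+\frac12Y)$. Since $Y$ is skew-symmetric, $V$ is orthogonal, and
$$\|K\|\le1,\qquad \|K-I\|\le\tfrac12\|Y\|,\qquad \|V-I\|_F\le\|Y\|_F.$$
Direct multiplication gives $V\Lambda V^T-\Lambda=KZ_0K^T$. As $A(\mathbf d^k)$ is Toeplitz,
$$\rho(Q^{k+1},\boldsymbol\lambda^*)\le\|V\Lambda V^T-\Lambda-Z\|_F\le\|\mathbf r^k\|+\|Y\|\,\|Z_0\|_F\le\tfrac14\eta\omega_k^\beta+\tfrac14\eta\omega_k^2 .$$
Thus
$$\omega_{k+1}\le\tfrac12\omega_k^\beta\le\tfrac12\omega_k,\qquad \|Q^{k+1}-Q^k\|_F\le\frac{\kappa\omega_k}{20}.$$

The total displacement of the iterates is therefore at most $\kappa/10$. By (2.2), the condition $s(Q^k)\ge\kappa/2$ persists, and the above estimates hold for all $k$ by induction. Hence $Q^k$ converges to an orthogonal matrix $Q^*$ with
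$$\rho(Q^*,\boldsymbol\lambda^*)=0,\qquad s(Q^*)\ge\kappa/2,\qquad \|Q^k-Q^*\|_F\le\kappa\omega_k/10.$$
Define $\mathbf c^*$ by $A(\mathbf c^*)=X(Q^*,\boldsymbol\lambda^*)$. By (2.1) and (2.2), we have $\|\mathbf c^k-\mathbf c^*\|\le\omega_k$. Since $\omega_1\le1/2$ and $\omega_{k+1}\le\omega_k^\beta$, this proves (4.1). □

Next we turn to Algorithm 2. Let $M$ be the lower triangular matrix with 1 on the diagonal and 2 everywhere below it. The next lemma is our only use of the Toeplitz structure. Its first identity is a form of the displacement representation in [12].

**Lemma 4.2.** *Let $R$ be symmetric with $\Pi R=0$, and let $B=B(R)$. Then*
$$B+B^T=R,\qquad B^TM+MB=0,\qquad \|B\|_F\le n\|R\|_F.\tag{4.30}$$

**Proof.** The matrix $G$ in (3.1) is symmetric. Set $G_{ab}=0$ when an index equals $0$ or $n$. Then
$$[DGS^T+SGD^T]_{ab}=2(G_{ab}-G_{a-1,b-1}).$$
If $a,b<n$, this equals $R_{ab}$ by (3.1). If $\max(a,b)=n$, it equals $R_{ab}$ because every diagonal of $R$ sums to zero.

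Subtracting adjacent columns of $M$ and of $M^T$ gives $MD=S$ and $M^TD=-S$. Hence $MB=SGS^T$ and $B^TM=-SGS^T$.

Finally, let $\mathbf x\in\mathbb R^\ell$ be a diagonal of $R$. Since its entries sum to zero,
$$\Big|\sum_{j\le k}x_j\Big|=\frac12\Big|\sum_{j\le k}x_j-\sum_{j>k}x_j\Big|\le\frac{\sqrt\ell}2\|\mathbf x\|.$$
Squaring and summing over $k$ and over all diagonals, we obtain $\|2G\|_F\le\frac n2\|R\|_F$. The last assertion follows since $\|D\|\le2$ and $\|S\|\le2$. □

Let $Q_{[k]}$ consist of the first $k$ columns of $Q$, and put $\Delta_k(Q)=|\det(Q_{[k]}^TMQ_{[k]})|$. We call an orthogonal matrix $Q$ *proper* if $\Delta_k(Q)\ne0$ for $1\le k<n$. For proper $Q$, define the potential
$$\Phi(Q,\boldsymbol\mu)=\sum_{k=1}^{n-1}(\mu_{k+1}-\mu_k)\ln\Delta_k(Q).\tag{4.3}$$
Note that $\Phi$ is linear in $\boldsymbol\mu$. Since $M$ is unit triangular and $\|M\|\le2n$, the identity matrix is proper and
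$$\Phi(I,\boldsymbol\mu)=0,\qquad \Phi(Q,\boldsymbol\mu)\le4n\ln2n\le W\quad\text{for admissible }\boldsymbol\mu.\tag{4.4}$$

**Lemma 4.3.** *Let $Q$ be proper, let $\boldsymbol\mu$ be admissible, and put $\rho=\rho(Q,\boldsymbol\mu)$. Then a step of Algorithm 2 is well defined, $Q^+$ is proper, and*
$$\Phi(Q^+,\boldsymbol\mu)-\Phi(Q,\boldsymbol\mu)\ge\frac{\rho^2}{40n^2}\ge\frac{\rho}{4n}\|Q^+-Q\|_F.\tag{4.5}$$
*In particular, Algorithm 2 terminates.*

**Proof.** Write $X=X(Q,\boldsymbol\mu)$, $R=R(Q,\boldsymbol\mu)$ and $b=\alpha\|B\|_F$. Since $\rho\le\|X\|_F\le2\sqrt n$, Lemma 4.2 gives $b\le\alpha n\rho\le1/10$. Thus $I\pm\frac\alpha2B$ have inverses of norm at most $20/19$, and
$$C=I+\alpha B+E,\qquad E=\tfrac{\alpha^2}2B^2\big(I-\tfrac\alpha2B\big)^{-1},\qquad \|C-I\|_F\le\tfrac{20}{19}b.\tag{4.6}$$

From $B^TM=-MB$ we get $C^TM=MC^{-1}$, that is, $C^TMC=M$. Let $U_k$ be the leading $k\times k$ block of $U$. Since $CQ_{[k]}=Q^+_{[k]}U_k$, we have
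$$\Delta_k(Q)=\Delta_k(Q^+)\det(U_k^TU_k),\qquad U_k^TU_k=Q_{[k]}^TC^TCQ_{[k]}.$$
Hence $Q^+$ is proper. For a positive definite matrix $T$, we have $\ln\det T\le\operatorname{tr}(T-I)$. Therefore
$$\Phi(Q^+,\boldsymbol\mu)-\Phi(Q,\boldsymbol\mu)\ge-\operatorname{tr}\big(H(C^TC-I)\big),$$
where
$$H=\sum_{k=1}^{n-1}(\mu_{k+1}-\mu_k)Q_{[k]}Q_{[k]}^T=\mu_nI-X,\qquad \|H\|\le4.$$
By Lemma 4.2 and (4.6),
$$C^TC-I=\alpha R+E+E^T+(C-I)^T(C-I).$$
Since $\operatorname{tr}R=0$ and $\langle X,R\rangle=\rho^2$, we have $\operatorname{tr}(HR)=-\rho^2$. The remaining terms contribute at most
$$4\Big(\tfrac{20}{19}+\big(\tfrac{20}{19}\big)^2\Big)b^2\le10\alpha^2n^2\rho^2=\tfrac12\alpha\rho^2$$
in absolute value. This proves the first inequality in (4.5).

For the second, let $(I+t(C-I))Q=Q(t)U(t)$ be the QR factorization for $0\le t\le1$. Differentiation gives
$$Q(t)^T(C-I)Q\,U(t)^{-1}=Q(t)^T\dot Q(t)+\dot U(t)U(t)^{-1}.$$
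The first term on the right is skew-symmetric and the second is upper triangular. Comparing strictly lower triangular parts, we find that
$$\|\dot Q(t)\|_F\le\sqrt2\,\|C-I\|_F\,\|U(t)^{-1}\|\le\sqrt2\cdot\tfrac{20}{19}b\cdot\tfrac{19}{17}\le2b.$$
Hence $\|Q^+-Q\|_F\le2b\le\rho/(10n)$, which completes the proof of (4.5).

Every executed step increases $\Phi$ by more than $\eta^2/(40n^2)$. Termination follows from (4.4). □

We now show that a nearly singular Jacobian forces a large increase of the potential. Near such a point, one component of the residual is almost insensitive to $Q$. If a change of the spectrum excites this component, the iteration must travel a long way to remove it.

**Lemma 4.4.** *Let $Q$ be proper, and suppose that $\rho(Q,\boldsymbol\mu)\le\eta$. Let $\mathbf h$ be a unit vector with $\|J(Q)^T\mathbf h\|\le\kappa$. Suppose that $\boldsymbol\xi\in\{-1,1\}^n$ satisfies $|\mathbf h^T\boldsymbol\xi|\ge1/2$, and that $\boldsymbol\mu'=\boldsymbol\mu+\delta\boldsymbol\xi$ is admissible. Then*
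$$\Phi\big(\operatorname{Relax}(Q,\boldsymbol\mu'),\boldsymbol\mu'\big)-\Phi(Q,\boldsymbol\mu')\ge\frac{4\kappa^3}n.\tag{4.7}$$

**Proof.** Let $Q'$ be any orthogonal matrix with $\|Q'-Q\|_F\le\kappa$. We first show that
$$\rho(Q',\boldsymbol\mu')\ge16\kappa^2.\tag{4.8}$$
Put $X=X(Q,\boldsymbol\mu)$, $X'=X(Q',\boldsymbol\mu')$ and $F=X(Q,\mathbf h)$. The matrix $F-\Pi F$ has Frobenius norm at most one and is orthogonal to all symmetric Toeplitz matrices. By (2.1), we also have $\|\Pi F\|_F\le\kappa$. Therefore
$$\rho(Q',\boldsymbol\mu')+\eta\ge|\langle F-\Pi F,X'-X\rangle|\ge|\langle F,X'-X\rangle|-\kappa\|X'-X\|_F.\tag{4.9}$$

Let $V=Q^TQ'$. Since the rows of $V$ are unit vectors,
$$\langle F,X'-X\rangle=\sum_{i,j}h_iV_{ij}^2\mu_j'-\mathbf h^T\boldsymbol\mu=\delta\,\mathbf h^T\boldsymbol\xi+\sum_{i\ne j}h_iV_{ij}^2(\mu_j'-\mu_i').$$
The last sum is at most $4\|V-I\|_F^2\le4\kappa^2$ in absolute value. Moreover, (2.2) gives $\|X'-X\|_F\le4\kappa+\delta\sqrt n$. We insert these bounds into (4.9), and use $\delta=64\kappa^2$ and (3.4), to obtain
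$$\rho(Q',\boldsymbol\mu')\ge32\kappa^2-4\kappa^2-4\kappa^2-\kappa\delta\sqrt n-\eta\ge16\kappa^2.$$
This is (4.8).

Since $\eta<16\kappa^2$, Algorithm 2 cannot stop within distance $\kappa$ of $Q$. Consider its steps up to and including the first one that leaves this ball. Their lengths add up to more than $\kappa$, and each starts at a point where (4.8) holds. By (4.5), together they increase $\Phi$ by at least $16\kappa^2\cdot\kappa/(4n)$. Later steps do not decrease $\Phi$. □

The next lemma is the key estimate. It concerns the walk run forwards from a fixed starting point. We call $\boldsymbol\mu$ *safe* if $\boldsymbol\mu+\delta\boldsymbol\xi$ is admissible for every $\boldsymbol\xi\in\{-1,1\}^n$. A safe vector is itself admissible.

**Lemma 4.5.** *Fix $\boldsymbol\mu^0\in\mathbb R^n$. Choose $m$ and $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ as in Algorithm 3, and put $\boldsymbol\mu^k=\boldsymbol\mu^{k-1}+\delta\boldsymbol\xi^k$. Let $\mathcal E(\boldsymbol\mu^0)$ be the event that $\boldsymbol\mu^0,\dots,\boldsymbol\mu^m$ are all safe and that Step 3 or Step 4, applied to this sequence, reports failure. Then*
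$$\operatorname{Prob}\mathcal E(\boldsymbol\mu^0)\le\theta/4.$$

**Proof.** We may assume that $\boldsymbol\mu^0$ is safe. Let $\tau$ be the first index $k\le N$ for which $\boldsymbol\mu^k$ is not safe, with $\tau=N$ if there is none. Then $\boldsymbol\mu^0,\dots,\boldsymbol\mu^\tau$ are admissible.

Define $P^0,\dots,P^\tau$ by the recursion in Step 3, without any limit on the number of steps. These matrices are proper by Lemma 4.3. Let $g_k\ge0$ be the increase of $\Phi(\cdot,\boldsymbol\mu^k)$ during the computation of $P^k$, and put $g_k=0$ for $k>\tau$. By (4.4) and the linearity of $\Phi$ in its second argument,
$$W\ge\Phi(P^\tau,\boldsymbol\mu^\tau)=\sum_{k=0}^Ng_k+\delta\sum_{k=1}^\tau\Phi(P^{k-1},\boldsymbol\xi^k).\tag{4.10}$$
The event $\{\tau\ge k\}$, and the matrix $P^{k-1}$ on this event, depend only on $\boldsymbol\xi^1,\dots,\boldsymbol\xi^{k-1}$. The vector $\boldsymbol\xi^k$ is independent of these and has mean zero. All variables take finitely many values, so the last sum in (4.10) has expectation zero. Thus
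$$\mathbb E\sum_{k=0}^Ng_k\le W.\tag{4.11}$$

Each relaxation step contributes more than $\eta^2/(40n^2)$ to this sum. By Markov's inequality, the probability that more than $L$ steps are used is at most
$$\frac{40n^2W}{\eta^2L}\le\frac\theta8.\tag{4.12}$$

For $0\le k<N$, let $\mathcal B_k$ be the event that $\tau>k$ and $s(P^k)\le\kappa$. Condition on values of $\boldsymbol\xi^1,\dots,\boldsymbol\xi^k$ for which $\mathcal B_k$ occurs, and choose a unit vector $\mathbf h$ with $\|J(P^k)^T\mathbf h\|\le\kappa$. The variable $z=(\mathbf h^T\boldsymbol\xi^{k+1})^2$ satisfies $\mathbb Ez=1$ and $\mathbb Ez^2\le3$. By the Cauchy–Schwarz inequality,
$$\tfrac34\le\mathbb E\big(z\,\mathbf 1_{\{z\ge1/4\}}\big)\le\big(3\operatorname{Prob}\{z\ge1/4\}\big)^{1/2}.$$
Hence $|\mathbf h^T\boldsymbol\xi^{k+1}|\ge1/2$ with conditional probability at least $3/16$. Lemma 4.4 now gives
$$\mathbb Eg_{k+1}\ge\frac{3\kappa^3}{4n}\operatorname{Prob}\mathcal B_k.$$
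Since $m$ is uniform and independent of the walk, it follows from (4.11) and (3.3) that
$$\operatorname{Prob}\mathcal B_m=\frac1N\sum_{k=0}^{N-1}\operatorname{Prob}\mathcal B_k\le\frac{4nW}{3N\kappa^3}\le\frac\theta8.\tag{4.13}$$

On $\mathcal E(\boldsymbol\mu^0)$ we have $\tau>m$, and one of the events estimated in (4.12) and (4.13) occurs. □

In Algorithm 3, it is the end point of the walk that is prescribed. We pass from one end to the other by the translation invariance of volume.

**Theorem 4.6.** *Let $0<\sigma,\theta\le1$, and let the parameters be given by (3.2) and (3.3).*

(i) *For every $\boldsymbol\lambda^*\in[-1,1]^n$, Steps 1–4 of Algorithm 3 use*
$$O\big(n^{38}(\log n)^5\,\sigma^{-10}\theta^{-19}\big)\tag{4.14}$$
*operations.*

(ii) *If no failure is reported, the iterates of Step 5 converge to a real solution $\mathbf c^*$ at the rate (4.1). The Jacobian at $\mathbf c^*$ has an inverse of norm at most $2/\kappa$. With direct solves in (2.3), any accuracy $\varepsilon\le1/4$ is reached in $O(n^3\log\log(1/\varepsilon))$ further operations.*

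(iii) *Let $\boldsymbol\lambda^*$ be uniformly distributed in a product of intervals $\Omega\subseteq[-1,1]^n$, each of length at least $\sigma$. Then the probability of failure, over $\boldsymbol\lambda^*$ and the random choices of the algorithm, is at most $\theta$.*

**Proof.** Suppose that Steps 1 and 2 are passed. Then consecutive entries of each $\boldsymbol\mu^k$ increase by at least $\gamma/2\ge2\delta$, and $\|\boldsymbol\mu^k\|_\infty+\delta\le2$. Hence every $\boldsymbol\mu^k$ is safe, and Step 3 is well defined.

Steps 1–4 cost $O(n^3(N+L))=O(n^3L)$ operations. By (3.2) and (3.3), the numbers $\kappa$ and $\eta$ are within absolute constant factors of
$$\frac{\theta^4\sigma^2}{n^7\log n}\qquad\text{and}\qquad\frac{\theta^9\sigma^5}{n^{16}(\log n)^2}$$
respectively. Substitution into the definition of $L$ gives (i).

Since $\boldsymbol\mu^m=\boldsymbol\lambda^*$, a run without failure has $\rho(P^m,\boldsymbol\lambda^*)\le\eta$ and $s(P^m)>\kappa$. Thus (ii) follows from Lemma 4.1.

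It remains to prove (iii). Two given coordinates of a uniform point of $\Omega$ are within $\gamma$ of each other with probability at most $2\gamma/\sigma$. Hence Step 1 fails with probability at most $n^2\gamma/\sigma=\theta/4$.

For Step 2, we apply Kolmogorov's maximal inequality to each coordinate of the sums in (3.5). Since $N\le12nW/(\theta\kappa^3)$, the probability of failure is at most
$$\frac{16nN\delta^2}{\gamma^2}\le\frac{3\cdot2^{18}n^2W\kappa}{\theta\gamma^2}\le\frac\theta4.$$

Now consider Steps 3 and 4. Let $\Omega^+$ be the box obtained by extending every interval of $\Omega$ by $\gamma/4$ at both ends. Then
$$\operatorname{vol}\Omega^+\le\Big(1+\frac\gamma{2\sigma}\Big)^n\operatorname{vol}\Omega\le2\operatorname{vol}\Omega.\tag{4.15}$$
For a permutation $\pi$, let $\Omega_\pi$ be the set of nondecreasing vectors whose rearrangement by $\pi$ lies in $\Omega$. Define $\Omega_\pi^+$ from $\Omega^+$ in the same way. The volumes of these sets add up to $\operatorname{vol}\Omega$ and $\operatorname{vol}\Omega^+$ respectively.

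Fix $m$ and $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$. By (3.5), the map $\boldsymbol\lambda^*\mapsto\boldsymbol\mu^0$ is then a translation, and $\boldsymbol\mu^k=\boldsymbol\mu^{k-1}+\delta\boldsymbol\xi^k$. Suppose that $\boldsymbol\lambda^*\in\Omega_\pi$ passes Steps 1 and 2 and fails later. Then $\boldsymbol\mu^0\in\Omega_\pi^+$, and the fixed random choices belong to $\mathcal E(\boldsymbol\mu^0)$. The set of such $\boldsymbol\lambda^*$ therefore has volume at most
$$\int_{\Omega_\pi^+}\mathbf 1_{\mathcal E(\boldsymbol\mu^0)}\,d\boldsymbol\mu^0 .$$
We average over the random choices, sum over $\pi$, and apply Lemma 4.5 and (4.15). The probability of failure in Step 3 or Step 4 is at most
$$\frac1{\operatorname{vol}\Omega}\sum_\pi\int_{\Omega_\pi^+}\operatorname{Prob}\mathcal E(\boldsymbol\mu^0)\,d\boldsymbol\mu^0\le\frac\theta2.$$
Adding the three failure probabilities proves (iii). □

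By Markov's inequality, the spectra on which Algorithm 3 fails with probability above $1/2$ occupy at most a fraction $2\theta$ of $\Omega$. On every other spectrum in $\Omega$, $k$ independent trials all fail with probability at most $2^{-k}$.

The parameters $\sigma$ and $\theta$ can also be removed from the input. The resulting method has polynomial smoothed complexity in the sense of Beier and Vöcking [2].

**Corollary 4.7.** *Run Algorithm 3 with $\sigma=\theta=2^{-j}$ for $j=1,2,\dots$, until Step 5 is reached. Let $\mathcal C$ be the number of operations used up to that point. For almost every $\boldsymbol\lambda^*\in[-1,1]^n$, $\mathcal C$ is finite with probability one. If $\boldsymbol\lambda^*$ is uniform in a box in $[-1,1]^n$ with all sides at least $\sigma_0\le1$, then*
$$\mathbb E\,\mathcal C^{1/30}=O(n^2/\sigma_0).$$

**Proof.** By (4.14), the first $j$ trials cost at most $K_n2^{29j}$ operations, where $K_n=O(n^{38}(\log n)^5)$. Let $j_0\ge1$ be the least integer with $2^{-j_0}\le\sigma_0$. By Theorem 4.6(iii),
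$$\operatorname{Prob}\{\mathcal C>K_n2^{29j}\}\le2^{-j},\qquad j\ge j_0.$$
Hence
$$\mathbb E\,\mathcal C^{1/30}\le K_n^{1/30}\Big(2^{29j_0/30}+\sum_{j\ge j_0}2^{29(j+1)/30-j}\Big)=O(n^2/\sigma_0).$$
The first assertion follows by taking the box $[-1,1]^n$ and applying Fubini's theorem. □

## 5 Concluding Remarks

The solution in Theorem 4.6 has distinct eigenvalues and a nonsingular Jacobian. The local theorem of [6] therefore applies to it. For most spectra, the hypotheses of that theorem hold with an eigenvalue gap of at least $\gamma$ and an inverse Jacobian of norm at most $2/\kappa$. Both $1/\gamma$ and $1/\kappa$ are polynomial in $n$, $1/\sigma$ and $1/\theta$.

Lemma 4.3 holds for every tolerance $\eta>0$ and allows repeated eigenvalues. Started at $Q=I$, Algorithm 2 reaches $\rho\le\eta$ within $40n^2W/\eta^2$ steps for every admissible spectrum. Letting $\eta\to0$ and using the compactness of the orthogonal group, we recover the existence statement of Landau's theorem [14].

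We have not proved a bound polynomial in $n$ and $\log(1/\varepsilon)$ for every spectrum. The exceptional set in Theorem 4.6 includes all spectra with a gap below $\gamma$, and we have no explicit description of the rest of it. We also make no claim about the parities of the eigenvectors, or about Landau's regularity property, for the computed solution. Finally, the analysis is in exact arithmetic, and the exponents in (4.14) have not been optimized. The parameters (3.2) and (3.3) serve to establish the polynomial bound and are not intended for practical computation.

## References

1. Z. Bai, R. Chan, and B. Morini, *An inexact Cayley transform method for inverse eigenvalue problems*, Inverse Problems, 20 (2004), 1675–1689.
2. R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), 855–881.
3. P. Bürgisser and F. Cucker, *On a problem posed by Steve Smale*, Ann. of Math., 174 (2011), 1785–1836.
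4. P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, *Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes*, Proc. 60th IEEE FOCS, 2019, 845–861.
5. U. Candogan, Y. S. Soh, and V. Chandrasekaran, *A note on convex relaxations for the inverse eigenvalue problem*, arXiv:1911.02225.
6. R. Chan, H. Chung, and S. Xu, *The inexact Newton-like method for inverse eigenvalue problem*, BIT, 43 (2003), 7–20.
7. M. Chu and G. Golub, *Inverse Eigenvalue Problems: Theory, Algorithms, and Applications*, Oxford University Press, 2005.
8. P. Delsarte and Y. Genin, *Spectral properties of finite Toeplitz matrices*, Lecture Notes in Control and Inform. Sci., 58, Springer, 1984, 194–213.
9. F. Diele and I. Sgura, *Isospectral flows and the inverse eigenvalue problem for Toeplitz matrices*, J. Comput. Appl. Math., 110 (1999), 25–43.
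10. C. Franks, *Operator scaling with specified marginals*, Proc. 50th ACM STOC, 2018, 190–203.
11. S. Friedland, J. Nocedal, and M. Overton, *The formulation and analysis of numerical methods for inverse eigenvalue problems*, SIAM J. Numer. Anal., 24 (1987), 634–667.
12. T. Kailath, S. Kung, and M. Morf, *Displacement ranks of matrices and linear equations*, J. Math. Anal. Appl., 68 (1979), 395–407.
13. G. Kempf and L. Ness, *The length of vectors in representation spaces*, Lecture Notes in Math., 732, Springer, 1979, 233–243.
14. H. Landau, *The inverse eigenvalue problem for real symmetric Toeplitz matrices*, J. Amer. Math. Soc., 7 (1994), 749–767.
15. D. Laurie, *A numerical approach to the inverse Toeplitz eigenproblem*, SIAM J. Sci. Statist. Comput., 9 (1988), 401–405.
16. N. Li, *Some remarks on the inverse eigenvalue problem for real symmetric Toeplitz matrices*, ANZIAM J., 46(E) (2006), C1327–C1335.
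17. Y. Ling and X. Xu, *A globally convergent inexact Newton-like Cayley transform method for inverse eigenvalue problems*, arXiv:1304.6209.
18. D. Spielman and S. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), 385–463.
19. W. Trench, *Numerical solution of the inverse eigenvalue problem for real symmetric Toeplitz matrices*, SIAM J. Sci. Comput., 18 (1997), 1722–1736.
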